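# The Computational Price of Changepoints in High-Dimensional Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long the blocks of a piecewise constant Gaussian graphical model must be for its graphs to be learned. Existing guarantees ask for order $\theta^{-2}\log p$ observations per block, where $p$ is the dimension and $\theta$ the edge strength. We show that this requirement is computational when new edges join nodes that were close in the preceding graph. Exhaustive search then recovers most edges from blocks of length $O(\theta^{-2})$. Under a planted clique hypothesis, every polynomial-time estimator needs order $\theta^{-2}\log p$ for weak edges, even with known changepoints, degree two and bounded condition number. For edges of constant strength we prove the same barrier unconditionally for functions of low coordinate degree. A single long block at the start removes the barrier: after it, a nearly linear-time algorithm locates every changepoint exactly and tracks the graph through blocks of length $O(\theta^{-2})$.

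## 1 Introduction

### 1.1 Motivation

Consider independent observations in $\mathbb R^p$ with

$$X^{(t)}\sim\mathcal N(0,\Sigma^{(k)}),\qquad \tau_{k-1}\le t<\tau_k,\quad k=1,\dots,B. \tag{1}$$

Here $\tau_0=1$, $\tau_B=T+1$, and there are $K=B-1$ changepoints. The off-diagonal support of $\Theta^{(k)}=(\Sigma^{(k)})^{-1}$ is the graph $G_k$.

Fused estimators rest on the hope that one block helps in learning the next. Gibberd and Roy (2017) analyse such an estimator for changes that affect many edges at once, and ask what the changepoints cost. Their guarantee for the graphs requires order $\theta^{-2}\log p$ observations in every block, as many as if the block stood alone.

This is unavoidable if each new graph is arbitrary (Wang et al., 2010). In many networks, however, links form between nodes that are already close, for instance by closing triangles (Kossinets and Watts, 2006). Such rewiring can replace every edge at every changepoint. Yet the new graph takes only $O(p)$ bits to describe, given the old one. We ask whether an efficient estimator can exploit this.

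### 1.2 Literature Review

Piecewise constant graphs have been estimated by fused neighbourhood selection (Kolar and Xing, 2012), by the group-fused graphical lasso (Gibberd and Nelson, 2017; Hallac et al., 2017; Gibberd and Roy, 2017), and by a fused D-trace loss (Lin et al., 2024). Zhou et al. (2010) treat smooth variation, and Fattahi and Gómez (2021) treat sparse changes. Where these works give high-dimensional guarantees, the required amount of locally homogeneous data grows with $p$. Tran et al. (2017) allow short blocks, but estimate one graph common to all of them.

For one well-conditioned model of bounded degree, polynomial-time methods attain the optimal order of sample size (Cai et al., 2011). The search for computational barriers has therefore centred on ill-conditioned models (Misra et al., 2020; Kelner et al., 2020; Brennan et al., 2021, Section 8.5). In our examples each block belongs to the easy class, and the difficulty comes from the changes.

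Several of our tools have precedents.

- Statistical lower bounds from planted clique go back to Berthet and Rigollet (2013). We use colour coding (Alon et al., 1995), the conversion of bits into Gaussians (Ma and Wu, 2015; Brennan et al., 2018), and a Wishart approximation as in Brennan and Bresler (2019).
- Kothari et al. (2023) compare many planted copies with a single one.
- Low coordinate degree was proposed by Hopkins (2018) and developed by Kunisky (2024). Our estimation criterion is that of Schramm and Wein (2022).
- The analysis of our algorithm adapts a percolation argument for local decoders (Fawzi et al., 2018). The long block plays a role like that of the seed in spatially coupled compressed sensing (Krzakala et al., 2012).

### 1.3 Paper Contribution

The table gives the block length needed to recover all but a small fixed fraction of the edges under local rewiring, when $T\gtrsim\theta^{-2}\log p$.

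| | no long block | long first block |
|---|---|---|
| unlimited computation | $\theta^{-2}$ | $\theta^{-2}$ |
| polynomial time | $\theta^{-2}\log p$ | $\theta^{-2}$ |

The first row is an entropy calculation and serves as a benchmark (Proposition 1). Our contribution is the second row.

The lower bound on the left is proved in two forms. Theorem 1 covers all polynomial-time algorithms, for polynomially weak edges, under an unproved hypothesis about planted cliques. Theorem 2 is unconditional and allows constant edge strength, but covers a restricted class of algorithms. Both hold with known changepoints, where block-by-block estimation matches them. Theorem 3 gives the entry on the right, with the number and positions of the changepoints unknown.

### 1.4 Notation

Graphs are identified with their edge sets. We write $\partial_G i$ for the neighbourhood of $i$, and $\mathrm{Ball}_G(i,s)$ for the nodes within distance $s$ of $i$. The smallest jump is $\eta_{\min}=\min_k\|\Sigma^{(k+1)}-\Sigma^{(k)}\|_F$. A superscript $(t)$ refers to the block containing time $t$. Unless stated otherwise, $c,C>0$ depend only on the constants $d,r,\kappa$ below.

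## 2 Estimator Formulation and Computation

### 2.1 Locally Rewired Models

**Assumption 1 (Regular blocks).** Each $\Sigma^{(k)}$ has eigenvalues in $[1/\kappa,\kappa]$. Each $G_k$ has degree at most $d$, and its edges satisfy $\theta\le|\Theta^{(k)}_{ij}|\le\kappa\theta$, where $\theta\in(0,1]$.

For fixed $\theta$, the upper bound on the edges holds automatically after enlarging $\kappa$.

**Assumption 2 (Local rewiring).** The endpoints of each edge of $G_{k+1}$ are within distance $r$ in $G_k$.

A sequence of graphs $H=(H_1,\dots,H_k)$ is an *admissible path* if all degrees are at most $d$ and Assumption 2 holds for it. Put $b=1+d+\dots+d^{2r}$, which bounds the size of a ball of radius $2r$.

### 2.2 Exhaustive Search

The benchmark estimator minimises

$$\sum_{t=1}^T\big\{-\log\det U^{(t)}+X^{(t)\top}U^{(t)}X^{(t)}\big\}+\lambda K(U) \tag{2}$$

over sequences of precision matrices obeying Assumptions 1 and 2. Here $K(U)$ is the number of changepoints of $U$.

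### 2.3 A Tracking Algorithm

Fix an integer $n$ and put $h=n\theta^2$. For a large constant $C_1$, let

$$n_1=\lceil C_1\theta^{-2}\log(pT)\rceil,\qquad L=\lceil C_1h^{-1}\log(pT)\rceil,\qquad \zeta=C_1\sqrt p\log^2(pT),$$

and let $n_k=n$ for $k\ge2$.

Let $\hat S$ be the sample covariance of the first $n$ observations of estimated block $k\ge2$. A candidate neighbourhood $I\not\ni i$ with $|I|\le d$ has score

$$\ell_k(i,I)=2|I|-\min\big\{2(d+1)\kappa^3\theta^{-2}\,\hat S_{iI}\hat S_{II}^{-1}\hat S_{Ii},\ 2d(d+1)\kappa^8\big\}.$$

All scores lie in an interval of length $\Lambda=2d+2d(d+1)\kappa^8$.

A *site* is a pair $(l,i)$ with $l\ge2$, and the score of a path is $\sum_{(l,i)}\ell_l(i,\partial_{H_l}i)$. Let $\mathcal D(H,H')$ be the set of sites at which two paths have different neighbourhoods. Define a graph $\mathbb G(H)$ on the sites as follows: whenever $j\in\mathrm{Ball}_{H_l}(i,2r)$, join each of $(l,i),(l+1,i)$ to each of $(l,j),(l+1,j)$. Its degree is at most $4b$.

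**Algorithm 1 (Extend and repair).**

1. *Start.* Estimate $H_1$ from the first $n_1$ observations by thresholded CLIME (Appendix D.4). Stop if its degree exceeds $d$. Put $k=1$ and $\hat\tau_0=1$.
2. *Scan.* Report $\hat G_k=H_k$. With $Y^{(t)}=X^{(t)}X^{(t)\top}$, define
$$Q_t=\sum_i\sum_{j\in\mathrm{Ball}_{\hat G_k}(i,r)}\big(Y^{(t)}_{ij}-Y^{(t-1)}_{ij}\big)\big(Y^{(t+1)}_{ij}-Y^{(t-2)}_{ij}\big).$$
Let $\hat\tau_k$ be the first $t\in[\hat\tau_{k-1}+n_k+2,\,T-n-1]$ with $Q_t>\zeta$, and increase $k$ by one. Stop if there is no such $t$.
3. *Extend.* For each $i$, let $I_i$ minimise $\ell_k(i,\cdot)$ over candidates inside $\mathrm{Ball}_{H_{k-1}}(i,r)$. Put $\{i,j\}$ in $H_k$ if $j\in I_i$ and $i\in I_j$.
4. *Repair.* A *move* replaces $H$ by an admissible $H'$ with $H'_1=H_1$, such that $\mathcal D(H,H')$ is nonempty, connected in $\mathbb G(H)$ and of size at most $L$. While some move lowers the score by at least $|\mathcal D(H,H')|/2$, make it. Then return to step 2.

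With short blocks, a constant fraction of the nodes is misjudged in each block. A missing edge hides its descendants from step 3, so errors can multiply. Step 4 uses later data to correct earlier graphs.

## 3 Theoretical Properties

### 3.1 The Statistical Benchmark

**Proposition 1.** Under Assumptions 1 and 2, take $\lambda=C(p+\log T)$ for a suitable $C$. With probability at least $1-(pT)^{-2}$, the minimiser of (2) satisfies

$$\frac1{pT}\sum_t|\hat G^{(t)}\triangle G^{(t)}|\le C\,\frac{\log p+B(1+p^{-1}\log T)}{T\theta^2}.$$

If $\log T\le p$ and all blocks have length at least $n$, the bound is $C\{\log p/(T\theta^2)+1/(n\theta^2)\}$. The proof is in Appendix A.

### 3.2 Hardness Without a Long Block

**Hypothesis (Planted clique at small density).** For every $A>0$ there is $\alpha\in(0,1)$ with the following property. For every fixed $N$, no randomised algorithm running in time $O(m^A)$ recovers an $N$-clique planted uniformly in $G(m,m^{-\alpha})$ with probability bounded away from zero.

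Known algorithms take time $m^{\Omega(1/\alpha)}$, and Rossman (2008) proves a lower bound of this kind for bounded-depth circuits. We do not know whether the hypothesis follows from the usual one at density $1/2$. Algorithms may use real arithmetic and draw uniform and Gaussian variables.

**Theorem 1 (All polynomial-time estimators).** Assume the Hypothesis. Fix $\beta\in(0,1/5]$ and $\gamma\in(0,1)$, and put $\theta=p^{-\beta}$. Consider any randomised polynomial-time estimator that is told the changepoints and returns graphs of bounded degree.

There is $c>0$, depending on $\beta$ and the estimator, such that for every sufficiently large $B$ and infinitely many $p$, some model (1) has these properties:

- Assumptions 1 and 2 hold with $d=r=\kappa=2$;
- each of its $B$ blocks has length at least $c\,\theta^{-2}\log p$;
- each graph has at least $p-\sqrt p$ edges, and no edge occurs in two blocks;
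- $\mathbb E\sum_k|\hat G_k\cap G_k|\le\gamma pB$.

On these same models, exhaustive search has error $O(1/(cB))+o(1)$. The restriction on output degrees is harmless. Deleting all edges at nodes of degree above two retains at least $|G_k|-4|\hat G_k\triangle G_k|$ true edges.

For the second bound, let $X_W$ denote the complete series of the nodes in $W$. A function has *order $D$* if it equals $\sum_{|W|\le D}f_W(X_W)$ with square-integrable terms. This includes all polynomials of degree $D$.

**Theorem 2 (Functions of low order).** Fix $\delta\in(0,1/8]$. There is $c=c(\delta)>0$ such that the following holds for large $p$. Let $n\ge1$, $B\ge4$ and $D\ge2$ satisfy one of

$$\text{(i)}\quad n,B\le c\log p,\ \ D\le p^{c/\log\log p};\qquad\qquad\text{(ii)}\quad (n+\log B)\log D\le c\log p.$$

Then there are two priors on models with $B$ blocks of length $n$, obeying Assumptions 1 and 2 with $(d,r,\kappa,\theta)=(4,3,2,1/12)$, as follows.

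(a) *Graphs.* Under the first, $\eta_{\min}^2\ge cp$. For every edge indicator $x=\mathbf 1[\{i,j\}\in G_k]$ and every $f$ of order $D$,
$$\mathbb E(f-x)^2\ge(1-p^{-1/2})\,\mathbb Ex^2 .$$

(b) *Changepoints.* Under the second, $\eta_{\min}^2\ge cp^{1-2\delta}$. Let $P_0$ be the law of i.i.d. $\mathcal N(0,I)$ observations. Every $f$ of order $D$ satisfies
$$|\mathbb Ef-\mathbb E_0f|\le p^{-\delta/4}\sqrt{\mathrm{Var}_0f}.$$
However, if $T\ge C\log p$, some test distinguishes the two laws with error tending to zero.

Thus functions of low order do essentially no better than reporting an empty graph, and in (b) they cannot tell that anything changes. Regime (i) gives the threshold $\log p$. Regime (ii) shows that short blocks remain hard in very long series.

*Proof outline.* Both theorems hide many copies of a small evolving network. In Theorem 1, each block uses different edges of a planted clique. In Theorem 2, every small set of nodes carries little information over the whole series. For regime (i), such a network is built from an endomorphism of a free group. See Appendices B and C.

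### 3.3 Recovery After One Long Block

**Theorem 3 (Tracking).** Let Assumptions 1 and 2 hold. Suppose that block $k$ has length at least $n_k+2$ for every $k$, and that

$$h=n\theta^2\ge C,\qquad \eta_{\min}^2\ge C\sqrt p\log^2(pT).$$

There is an event $\mathcal E$ of probability at least $1-(pT)^{-2}$ on which Algorithm 1 returns $\hat K=K$ and $\hat\tau_k=\tau_k$ for all $k$. Moreover, for every $k$ and $W\subseteq[p]$,

$$P\big(\mathcal E,\ \partial_{\hat G_k}i\ne\partial_{G_k}i\text{ for all }i\in W\big)\le e^{-ch|W|}. \tag{3}$$

After step 1, the running time is at most $C(pT)^{1+C/h}$.

The bound (3) does not deteriorate with $p$ or $k$, and no incoherence condition is needed. If $h\ge C\log(pT)$, all graphs are recovered exactly with high probability. The models constructed for Theorem 1 satisfy the hypotheses once their first block is lengthened by a constant factor.

*Proof outline.* Errors form clusters that can be corrected separately. A cluster survives only if a fixed fraction of its sites have misleading data, and large clusters of that kind are rare. See Appendix D.

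## 4 Discussion

### 4.1 Sharpness of the Tracking Guarantee

The exponent $h$ in (3) is optimal up to constants. For $\theta\le1/8$, keep a cycle throughout, and let each chord of length two be present independently with probability $1/2$ in each block of length $n$. Switching one chord costs Kullback–Leibler divergence $O(h)$. By the Bretagnolle–Huber inequality, any estimator misjudges it with probability at least $e^{-Ch}/4$.

For fixed $n$ and $\theta$, the jump condition is optimal up to logarithms. Take a perfect matching with correlations $1/2$. For the last $n$ observations, change each correlation by $\pm\epsilon$ with independent signs. With $u=2\epsilon$ and $v=2\epsilon/3$, the likelihood ratio has second moment

$$\Big[\tfrac12\{(1-u^2)(1-v^2)\}^{-n/2}+\tfrac12\{(1+u^2)(1+v^2)\}^{-n/2}\Big]^{p/2}=e^{O(pn^2\epsilon^4)}.$$

The squared jump is $p\epsilon^2$, so the change is undetectable when this is $o(\sqrt p/n)$. For comparison, Gibberd and Roy (2017), who do not assume local rewiring, require $\eta_{\min}^2\gtrsim p^2\log p/s$ for localisation error $s$, and assume $\hat K=K$.

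### 4.2 Scope of the Lower Bounds

Theorem 1 needs $\theta$ to decay as a power of $p$, although the power can be arbitrarily small. We have no reduction for constant $\theta$. There, Theorem 2 is evidence of hardness but does not cover all algorithms. Both results are worst-case, so particular rewiring rules may be easier.

## Appendix A. Proof of the Statistical Benchmark

Put $\Psi^{(t)}=Y^{(t)}-\Sigma^{(t)}$. For a deterministic sequence $A=(A_t)$ of symmetric matrices, write $\|A\|^2=\sum_t\|A_t\|_F^2$. We repeatedly use the bound (Boucheron et al., 2013, Example 2.12)

$$P\Big(\Big|\sum_t\langle A_t,\Psi^{(t)}\rangle\Big|>2\kappa\|A\|\sqrt x+2\kappa x\max_t\|A_t\|_{\rm op}\Big)\le2e^{-x}. \tag{4}$$

There are at most $T^Jp^{dp}2^{bpJ}$ choices of $J$ changepoints together with an admissible path. For each choice, consider the span of the true precision sequence and all block-constant symmetric sequences supported on that path and the diagonal. Its dimension is at most $(J+1)(d+1)p+1$.

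Put $x_J=C\{p\log p+(J+1)(p+\log T)\}$, and give this space the norm $\max\{\|A\|/\sqrt{x_J},\max_t\|A_t\|_{\rm op}\}$. Its unit ball has a $1/2$-net of size $5^{\dim}$. Apply (4) with $x=x_J$ to every point of every net. With probability at least $1-(pT)^{-2}$, we obtain $|\langle A,\Psi\rangle|\le8\kappa x_J$ on all these unit balls, for all $J$.

Let $\Delta=\hat\Theta-\Theta$. Since $\|\Delta_t\|_{\rm op}\le\kappa$,

$$|\langle\Delta,\Psi\rangle|\le8\kappa\big(\sqrt{x_{\hat K}}\|\Delta\|+\kappa x_{\hat K}\big)\le\|\Delta\|^2/(4\kappa^2)+72\kappa^4x_{\hat K}.$$

Optimality and strong convexity of $-\log\det$ give

$$\|\Delta\|^2/(2\kappa^2)+\lambda\hat K\le\lambda K+|\langle\Delta,\Psi\rangle|.$$

Choose $\lambda$ to cancel the terms in $\hat K$. Then $\|\Delta\|^2\le Cx_K$. Each wrong or missing edge contributes at least $2\theta^2$ to $\|\Delta_t\|_F^2$. ∎

## Appendix B. Proof of Theorem 1

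We construct a clique finder with running time $O(m^A)$, where $A$ depends only on $\beta$ and the estimator. Let $\alpha$ be given by the Hypothesis for this $A$. Put $c=\alpha\beta/3$ and $s=\lceil2/\alpha\rceil$.

Fix $B\ge s/\gamma$. Suppose, for a contradiction, that for all large $p$ the expected overlap exceeds $\gamma pB$ on every model with the first three properties.

### B.1 The Network

Let $N\ge3B$ be a power of $3$. Let $\mathsf C_k$ be the cycle on $\mathbb Z_N$ with steps $\pm2^{k-1}$. Modulo $N$, the number $2$ has order $2N/3$ and $2^{N/3}=-1$. So $\mathsf C_1,\dots,\mathsf C_B$ are pairwise edge-disjoint. They obey Assumption 2 with $r=2$.

A *copy* of the network has precision matrix $I-\theta\,\mathrm{Adj}(\mathsf C_k)$ in block $k$.

The input is a graph $\mathcal G$ on $[m]$ of density $q=m^{-\alpha}$, with a planted $N$-clique. Set

$$p=\lceil m^{2/\beta}\rceil,\qquad n=\lceil\alpha\theta^{-2}\log m\rceil,\qquad\mu=\theta\sqrt n .$$

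Then $\theta\le m^{-2}$, $n\ge c\theta^{-2}\log p$ and $\mu^2=\alpha\log m+o(1)$.

### B.2 From Bits to Observations

Colour the vertices independently and uniformly by $\mathbb Z_N$. With probability $N!/N^N$, the clique receives all colours. Condition on the clique and such a colouring. Let $A_k$ be the $m\times m$ adjacency matrix of the resulting copy of $\mathsf C_k$ on the clique.

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,5\mu/4]$. For large $m$, we have $qf_1\le2qe^{3\mu^2/4}\varphi\le\varphi$. Hence $f_0=(\varphi-qf_1)/(1-q)$ is a density. Both densities can be sampled by rejection, with acceptance probability at least $1/2$.

Form symmetric matrices $Z_1,\dots,Z_B$ as follows.

- If the colours of $u<v$ are adjacent in $\mathsf C_k$, draw $Z_{k,uv}$ from $f_1$ when $\{u,v\}\in\mathcal G$, and from $f_0$ otherwise.
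- Draw the other off-diagonal entries from $\mathcal N(0,1)$, and the diagonal entries from $\mathcal N(0,2)$.

Each pair of $\mathcal G$ is consulted at most once, so the entries are independent. A pair not inside the clique yields density $qf_1+(1-q)f_0=\varphi$. Thus $(Z_k)$ is within total variation $NB\cdot P(\mathcal N(0,1)>\mu/4)=o(1)$ of $(\mu A_k+W_k)$, where the $W_k$ are independent GOE matrices.

We use the following theorem of Jiang and Li (2015) and Bubeck et al. (2016). If $S$ is the sample covariance of $n$ standard Gaussian vectors in $\mathbb R^v$ and $v^3/n\to0$, then $\sqrt n(S-I)$ is within total variation $o(1)$ of the GOE. Taking $v=Bm$ and keeping the diagonal blocks gives this jointly for $B$ independent $m\times m$ matrices.

Let $S_k$ be the sample covariance of $n$ draws with covariance $\Sigma_k=(I-\theta A_k)^{-1}$. It follows that $(\sqrt n(S_k-I))_k$ is within $o(1)$ of

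$$\big(\sqrt n(\Sigma_k-I)+\Sigma_k^{1/2}W_k\Sigma_k^{1/2}\big)_k .$$

This Gaussian vector has dimension $O(m^2)$. Its mean is within $O(\mu\theta)$ of $(\mu A_k)$, and its covariance is $I+O(\theta)$ relative to that of $(W_k)$. Its Kullback–Leibler divergence from $(\mu A_k+W_k)$ is therefore $O(\mu^2\theta^2+m^2\theta^2)=o(1)$. So $(I+Z_k/\sqrt n)_k$ is within total variation $o(1)$ of $(S_k)_k$.

Factor $I+Z_k/\sqrt n=R_k^\top R_k$, giving up if this is impossible. Output the data matrix $\sqrt n\,O_kR_k$, where $O_k$ is a uniform $n\times m$ matrix with orthonormal columns. By rotation invariance, this is how a Gaussian data matrix is distributed given its sample covariance. Up to total variation $o(1)$, we have generated one copy of the network on the clique, and white noise on the other vertices.

### B.3 Finding the Clique

On $p-m$ further coordinates, simulate $\lfloor(p-m)/N\rfloor$ independent copies and fill the remainder with white noise. Permute all $p$ coordinates uniformly and run the estimator.

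Under the ideal law, the model has the first three properties and all copies are exchangeable. So the expected fraction of the clique copy's $NB$ edges that are found is at least $\gamma$. With probability at least $\gamma/2-o(1)$, at least $\gamma NB/2$ of them are found. These are distinct pairs. Hence some clique vertex has at least $\gamma B\ge s$ clique neighbours in the bounded-degree graph $\bigcup_k\hat G_k$.

Restrict this graph to the original $m$ vertices, and enumerate the $O(m)$ subsets of size $s$ of its neighbourhoods. Add to each subset its common neighbours in $\mathcal G$, and output the result if it is an $N$-clique.

Two events hold with probability $1-o(1)$:

- no outside vertex is adjacent to $s$ clique vertices, since $m2^Nq^s\to0$;
- there is no $(s+2)$-clique outside the planted one, since $mq^{(s+1)/2}\to0$.

On these events the planted clique is the only $N$-clique, because $N\ge2s+2$, and the procedure returns it. The overall success probability is at least $\gamma N!/(2N^N)-o(1)$.

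Finally, $T=nB\le p$ for large $p$. The estimator thus takes time $p^{O(1)}$, and the other steps take time $O(p^3)$, with exponents independent of $\alpha$ and $B$. This contradicts the Hypothesis. ∎

## Appendix C. Proof of Theorem 2

### C.1 A Sparse Family of Cayley Graphs

Let $F$ be the free group on $\mathsf a,\mathsf b$. Define an endomorphism by $\phi(\mathsf a)=\mathsf{ab}$ and $\phi(\mathsf b)=\mathsf{baa}$.

**Lemma 1.** For every $w\ne1$ and every finite $S\subseteq F$,

$$e_w(S):=\sum_{j\ge0}\#\{x\in S:x\phi^j(w)\in S\}\le20|w||S|.$$

*Proof.* The images of $\mathsf a^{\pm1},\mathsf b^{\pm1}$ begin with distinct letters. So no cancellation occurs in the image of a reduced word. Hence $\phi$ is injective and $|\phi(w)|\ge2|w|$.

Put $F_j=\phi^j(F)$. We first show that $F_1$ is *malnormal*, meaning that $g^{-1}F_1g\cap F_1=\{1\}$ for $g\notin F_1$. This holds if the product of its Stallings graph with itself is a forest away from the diagonal (Kapovich and Myasnikov, 2002, Section 9).

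That graph has $\mathsf a$-edges $2\to3\to0\to1$ and $\mathsf b$-edges $1\to0\to2$. Moving two distinct vertices along equally labelled edges produces only the path

$$\{2,3\}-\{0,3\}-\{0,1\}-\{0,2\}-\{1,3\}.$$

The off-diagonal product is a double cover of a forest, and so is a forest.

Now fix $g\notin F_1$, and suppose $S$ meets $z\ge1$ left cosets of $F_1$. Let $Z$ consist of $1,\mathsf a,\mathsf b,\mathsf{ba}$ and the prefixes of $g$, so that $|Z|\le5|g|$. For each coset $E$, the set $EZ$ is a subtree of the Cayley tree. Each vertex lies in at most $|Z|$ of these subtrees.

Root the tree. If two subtrees meet, one contains the top vertex of the other. So at most $2|Z|z$ ordered pairs of our subtrees meet, and none if $z=1$. In either case there are at most $20|g|(z-1)$ such pairs.

If $x\in E$ and $xg\in E'$, then $E\ne E'$ and $xg\in EZ\cap E'Z$. By malnormality, $(E,E')$ determines $x$. Thus

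$$\#\{x\in S:xg\in S\}\le20|g|(z-1).$$

Let $z_j\le|S|$ count the cosets of $F_j$ that meet $S$. Applying the last bound inside each coset of $F_j\cong F$ gives

$$\#\{x\in S:x\phi^j(g)\in S\}\le20|g|(z_{j+1}-z_j).$$

The sum over $j$ telescopes. Finally, each $w\neq1$ equals $\phi^i(g)$ for some $i\ge0$ and some $g\notin F_1$ with $|g|\le|w|$. ∎

**Lemma 2.** In either regime of Theorem 2, there are $N\in[p^\delta/9,p^\delta]$ and $N\times N$ correlation matrices $R_1,\dots,R_B$ obeying Assumptions 1 and 2 with the stated constants. They satisfy $\|R_k-I\|_{\rm op}\le1/2$ and $\|R_{k+1}-R_k\|_F^2\ge cN$. Their principal submatrices satisfy

$$n\sum_k\|R_k[S]-I\|_F^2\le(\delta/4)|S|\log p\qquad\text{whenever }|S|\le D. \tag{5}$$

*Proof.* We begin with regime (i).

*A finite quotient.* The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a copy of $F$ (Sanov, 1947). A nontrivial word of length $u$ has entries of size at most $3^u$. It therefore becomes the identity modulo at most $2u$ primes.

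Put $v=2\lfloor\log_2D\rfloor+3$. Call a nontrivial word *protected* if it is a product of at most $v$ factors $\phi^j(w)^{\pm1}$, with $j<B$ and a common $w$ of length at most $B$. There are at most $5^B(2B+1)^v$ protected words, each of length at most $vB3^B$.

For small $c$, they exclude at most $p^{\delta/4}$ primes. Choose another prime $q\in[p^{\delta/3}/2,p^{\delta/3}]$. Let $\pi:F\to\Gamma=SL_2(\mathbb F_q)$ be the reduction map, and put $N=|\Gamma|=q(q^2-1)$.

*Small sets stay sparse.* For $S\subseteq\Gamma$, define $\bar e_w(S)$ like $e_w(S)$, using $\pi\phi^j(w)$ for $0\le j<B$. We claim that

$$\bar e_w(S)\le40|w||S|\qquad(w\neq1,\ |S|\le D). \tag{6}$$

This is trivial if $|w|>B$. Otherwise, take balls $S_0\subseteq S_1\subseteq\cdots$ about any vertex, in the graph on $S$ whose edges are being counted. Some $i\le\log_2D$ has $|S_{i+1}|\le2|S_i|$.

Lift $S_{i+1}$ to $F$ along shortest paths from the centre. Each edge inside $S_{i+1}$ closes a walk of length at most $v$. Since no protected word lies in $\ker\pi$, the edge lifts too. By Lemma 1, at most $40|w||S_i|$ edges touch $S_i$. Deleting $S_i$ and repeating proves (6).

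*The matrices.* Let $A_k$ be the adjacency matrix of the Cayley graph of $\Gamma$ with generators $\pi\phi^{k-1}(\mathsf a^{\pm1})$ and $\pi\phi^{k-1}(\mathsf b^{\pm1})$. Since $B\ge4$, these graphs are simple and $4$-regular, and consecutive ones are edge-disjoint. Assumption 2 holds with $r=3$.

Put $R_k=s_k^{-1}(I-A_k/12)^{-1}$, where $s_k$ is the common diagonal entry of the inverse. That inverse has nonnegative entries and row sums at most $3/2$. Hence $1\le s_k\le3/2$ and $\|R_k-I\|_{\rm op}\le1/2$, and Assumption 1 follows. Edge-disjointness gives

$$4\|R_{k+1}-R_k\|_F\ge\|R_{k+1}^{-1}-R_k^{-1}\|_F\ge\sqrt N/12.$$

The off-diagonal entries of $R_k$ lie in $[0,1]$. Expanding the inverse over walks and using (6),

$$\sum_k\|R_k[S]-I\|_F^2\le\sum_{u\ge1}12^{-u}\,4^u\,40u|S|=30|S|.$$

This proves (5) for small $c$.

*Regime (ii).* Use $F=\mathbb Z$, $\phi(x)=2x$ and $\Gamma=\mathbb Z_q$. Here $e_1(S)\le|S|\log_2|S|$. To see this, split $S$ by parity into parts of sizes $y\le y'$. At most $2y$ edges cross, and each part can be shifted and halved. Induction on the diameter applies, because

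$$y\log_2y+y'\log_2y'+2y\le(y+y')\log_2(y+y').$$

Protect the nonzero sums of at most $v$ terms $\pm2^j$ with $j<B$. They exclude at most $(2B+1)^v(B+v)\le p^{\delta/4}$ primes, so we may choose $q\in[p^\delta/2,p^\delta]$.

Lifting as above gives $\bar e_1(S)\le2|S|\log_2D$. Dilation extends this to every $w\not\equiv0$. The walk expansion is now at most $|S|\log_2D$, which proves (5). The other properties follow as before. ∎

### C.2 Likelihood Ratios

An injection $\sigma:\Gamma\to[p]$ places a copy of this network among the nodes. Distinct copies are independent, and unoccupied nodes carry white noise. Let $L_\sigma$ be the likelihood ratio of one copy against white noise.

Under white noise the node series are independent. So a square-integrable $g$ has an orthogonal Hoeffding decomposition $g=\sum_Wg^{=W}$, with $\|g^{=W}\|\le\|\mathbb E_0[g\mid X_W]\|$. For $f$ of order $D$, only sets with $|W|\le D$ occur.

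The term $L_\sigma^{=W}$ vanishes unless $W\subseteq\mathrm{im}\,\sigma$. It also vanishes for $|W|=1$, since all variances equal one. For $W=\sigma(S)$ with $|S|\le D$, (5) gives

$$\|L_\sigma^{=W}\|^2\le\prod_k\det\{I-(R_k[S]-I)^2\}^{-n/2}\le p^{\delta|W|/4}. \tag{7}$$

### C.3 Part (a)

Put $M_0=\lfloor p/(4N)\rfloor$. Draw $M$ uniformly from $\{M_0,\dots,2M_0\}$, and place $M$ disjoint copies uniformly. By symmetry, take $\{i,j\}=\{1,2\}$.

Given $x=1$, let $\sigma$ be the copy containing this edge, and let $\omega$ be the configuration of the others. Given also $M$, the configuration $\omega$ is uniform among those with $M-1$ copies that avoid nodes $1$ and $2$.

Under the prior, these two nodes are avoided with probability at least $1/5$, whatever the number of copies. Conditioning on $x=1$ weights $M$ in proportion to its value, which multiplies its probabilities by at most two. Hence, on $\{M>M_0\}$, the conditional law of $\omega$ is at most ten times the prior. Also $P(M=M_0\mid x=1)\le1/M_0$.

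Let $P_\omega$ be the law of the data when only the copies in $\omega$ are present. Given $x=1$ and $\omega$, the data have density $\bar L=\mathbb E_\sigma L_\sigma$ with respect to $P_\omega$. This density depends only on the free nodes, which are white noise under $P_\omega$.

If $W$ has $v$ nodes besides $1$ and $2$, then $P(W\subseteq\mathrm{im}\,\sigma)\le(2N/p)^v$. By (7) and the triangle inequality,

$$\sum_{|W|\le D}\|\bar L^{=W}\|^2\le4p^{\delta/2}\sum_{v\ge0}\big(4N^2p^{\delta/4-1}\big)^v\le8p^{\delta/2}.$$

With the occupied series held fixed, $f$ has order $D$ in the free ones. So $|\mathbb E_\omega f\bar L|^2\le8p^{\delta/2}\mathbb E_\omega f^2$. Average over $\omega$, and use Cauchy–Schwarz on the event $\{x=1,M=M_0\}$:

$$|\mathbb E xf|\le\Big\{\sqrt{80p^{\delta/2}}\;\mathbb Ex+\sqrt{\mathbb Ex/M_0}\Big\}\sqrt{\mathbb Ef^2}.$$

Since $\mathbb Ex\le4/(p-1)$ and $M_0\ge p^{7/8}/5$, we get $(\mathbb Exf)^2\le p^{-1/2}\,\mathbb Ex\,\mathbb Ef^2$. The claim follows from $\mathbb E(f-x)^2\ge\mathbb Ex^2-(\mathbb Exf)^2/\mathbb Ef^2$.

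### C.4 Part (b)

Place $M=\lfloor p^{1-3\delta}\rfloor$ disjoint copies uniformly, and let $\bar L$ be the mixture likelihood ratio.

For a given placement, the $W$-component factorises over the copies. It vanishes unless each node of $W$ shares a copy with another node of $W$. For $|W|=v$, this has probability at most $v^vM^{v/2}(2N/p)^v$, as one sees by choosing a partition of $W$, then the copies, then the positions. By (7),

$$\sum_{1\le|W|\le D}\|\bar L^{=W}\|^2\le\sum_{v\ge2}\big(4D^2MN^2p^{\delta/4-1}\big)^v\le p^{-\delta/2}.$$

Cauchy–Schwarz gives the stated inequality.

For the test, put $s=MN$. For each of the at most $p^s$ placements, sum $X^{(t)}_iX^{(t)}_j$ over all times $t$ and the edges present at time $t$. By (4), with probability tending to one under $P_0$, all these sums are at most $Cs(\sqrt{T\log p}+\log p)$.

Under the alternative, each graph has at least $s$ edges, and each edge has correlation at least $1/18$. The true placement therefore has mean at least $Ts/18$, and its fluctuation obeys the same bound. Rejecting when the largest sum exceeds $Ts/36$ succeeds if $T\ge C\log p$. ∎

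## Appendix D. Proof of Theorem 3

### D.1 Separating the Errors

**Lemma 3.** Let $G,H$ be admissible paths of equal length with $G_1=H_1$, and let $V\supseteq\mathcal D(G,H)$ be a set of sites. Then $V$ has the same components in $\mathbb G(G)$ and in $\mathbb G(H)$. If $U$ is a union of components, then taking neighbourhoods from $H$ on $U$ and from $G$ elsewhere defines an admissible path $H^U$.

*Proof.* Take components in $\mathbb G(G)$. We prove two statements by induction on $l$.

- $(a_l)$ If $\{i,j\}\in G_l\triangle H_l$, then $(l,i)$ and $(l,j)$ lie in one component of $V$.
- $(b_l)$ If $P$ is a walk of length at most $2r$ in $G_l\cup H_l$, then the sites of $V$ in $\{l,l+1\}\times P$ lie in one component.

Statement $(a_1)$ is vacuous. Given $(a_l)$, cut $P$ at the edges outside $G_l$. The sites over each piece are mutually adjacent, and $(a_l)$ links consecutive pieces. This proves $(b_l)$. Admissibility then gives $(a_{l+1})$.

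By $(b_l)$, sites of $V$ that are adjacent in $\mathbb G(H)$ lie in one component. Exchanging $G$ and $H$ proves the first assertion.

By $(a_l)$, the neighbourhoods of $H^U$ are symmetric, and the degree bound is clear. Consider an edge $\{i,j\}$ of $H^U_{l+1}$. If it lies in $H_{l+1}$, choose a path of length at most $r$ joining its ends in $H_l$. If it lies in $G_{l+1}$, do the same in $G_l$.

The chosen paths together form a walk of length at most $2r$. By $(b_l)$, in layers $l$ and $l+1$ over this walk, $H^U$ agrees everywhere with $H$ or everywhere with $G$. In either case the corresponding path exists and lies in $H^U_l$. ∎

### D.2 Misleading Data Are Rare

Until D.4 we study an ideal run, in which $H_1=G_1$ and the true changepoints are used. Connectivity refers to $\mathbb G(G)$, where $G$ is the true path.

Fix a block and a node $i$, and put $g(I)=\Sigma_{iI}\Sigma_{II}^{-1}\Sigma_{Ii}$. The regression vector $\xi$ of $X_i$ on the other nodes has entries $-\Theta_{ij}/\Theta_{ii}$. Its nonzero entries have size between $\theta/\kappa$ and $\kappa^2\theta$. Moreover,

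$$g(\partial i)-g(I)=\min_{\mathrm{supp}\,u\subseteq I}(u-\xi)^\top\Sigma(u-\xi).$$

This is zero if $I\supseteq\partial i$, and at least $\theta^2/\kappa^3$ otherwise. Also $g(I)\le g(\partial i)\le d\kappa^5\theta^2$. So the truncation does not affect the population scores, and any $I\ne\partial i$ scores at least $2$ more than $\partial i$.

Call a pair $\{u,v\}$, possibly with $u=v$, *noisy* in a block if $|\hat S_{uv}-\Sigma_{uv}|>\epsilon_0\theta$. We have $\|\Sigma_{Ii}\|^2\le\kappa g(I)\le C\theta^2$. Hence entrywise errors of size $\epsilon_0\theta$ change $g(I)$ by $O(\epsilon_0\theta^2)$. For a small constant $\epsilon_0$, it follows that

$$\ell(i,I)\ge\ell(i,\partial i)+1\quad\text{if }I\ne\partial i\text{ and }\{i\}\cup I\cup\partial i\text{ contains no noisy pair.} \tag{8}$$

Call $(l,i)$ *$H$-faulty* if $\partial_{H_l}i\cup\mathrm{Ball}_{G_{l-1}}(i,2r)$ contains a pair that is noisy in block $l$. For a set $U$ of sites, let $\nu(U)$ be the largest number of $H$-faulty sites in $U$, over admissible $H$ with $H_1=G_1$ and $\mathcal D(G,H)\subseteq U$. Call $U$ *bad* if $\nu(U)\ge\epsilon|U|$, where the constant $\epsilon$ is fixed in D.3.

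**Lemma 4.** If $h\ge C$, every fixed $U$ is bad with probability at most $e^{-ch|U|}$.

*Proof.* Choose the neighbourhoods layer by layer. At a site of $U$, the neighbourhood is a subset of a ball that is already determined. So there are at most $2^{b|U|}$ paths $H$.

Fix one of them. The sets defining faultiness have size at most $2b$, and each node lies in at most $2b$ of them per layer. If $\epsilon|U|$ sites are faulty, then $w=\lceil\epsilon|U|/(2b)\rceil$ of at most $4b^2|U|$ block–pair combinations are noisy. There are at most $3^{4b^2|U|}$ ways to choose these combinations and the signs of their errors.

For one choice, let $A_t$ be the signed sum of $(e_ue_v^\top+e_ve_u^\top)/2$ over the chosen pairs of the block, when $t$ is among its first $n$ times. Put $A_t=0$ otherwise. Then $\|A\|^2\le nw$ and $\|A_t\|_{\rm op}\le4b^2$, while noisiness forces $\langle A,\Psi\rangle>nw\epsilon_0\theta$. By (4), this has probability at most $2e^{-chw}$. A union bound finishes the proof. ∎

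Let $W$ be a nonempty set of sites. At most $2^{4bu}$ sets $U\supseteq W$ of size $u$ have all their components meeting $W$. Indeed, one can explore $U$ from $W$, recording at each site which of its neighbours belong to $U$. Therefore

$$P(\text{some such }U\text{ with }|U|\ge u\text{ is bad})\le e^{-chu}. \tag{9}$$

Let $\mathcal A$ be the event that no connected bad set has more than $L$ sites. Applying (9) to singletons gives $P(\mathcal A^c)\le(pT)^{-5}$ when $C_1$ is large.

### D.3 The Invariant

**Lemma 5.** On $\mathcal A$, after each repair step, every component $E$ of $\mathcal D(G,H)$ contains at least $|E|/(2\Lambda+2)$ sites that are $H$-faulty.

*Proof.* The assertion is vacuous at stage $1$. Assume it at stage $k-1$. Let $H^0$ be the path after extension, and let $H^1,\dots,H^J$ be the repair iterates. Put

$$V_j=\mathcal D(H^{j-1},H^j),\qquad V=\mathcal D(G,H^0)\cup V_1\cup\dots\cup V_J .$$

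Then $V\supseteq\mathcal D(G,H^j)$ for all $j$. By Lemma 3, each $V_j$ lies in one component of $V$.

Fix a component $U$ and write $\nu=\nu(U)$. The path $(H^j)^U$ is admissible, so $U$ contains at most $\nu$ sites that are $H^j$-faulty, for every $j$. We bound $|U|$ in three steps.

*Old errors.* Let $D^-$ be the part of $U\cap\mathcal D(G,H^0)$ below layer $k$. It is a union of error components from stage $k-1$. Hence $|D^-|\le(2\Lambda+2)\nu$.

*New errors.* Let $(k,i)\in U\cap\mathcal D(G,H^0)$. Then $I_j\ne\partial_{G_k}j$ for some $j\in\{i\}\cup\partial_{G_k}i$.

If the $r$-balls about $j$ in $H^0_{k-1}$ and $G_{k-1}$ agree, then (8) shows that this ball contains a noisy pair. So $(k,i)$ is faulty. If they differ, then $\mathrm{Ball}_{G_{k-1}}(j,r)$ contains an error in layer $k-1$. That site is adjacent to $(k,i)$, and so lies in $D^-$. Consequently $D^0=U\cap\mathcal D(G,H^0)$ satisfies

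$$|D^0|\le(1+b)|D^-|+\nu .$$

*Moves.* Define

$$\Phi(H)=\sum_{(l,i)\in U}\{\ell_l(i,\partial_{H_l}i)-\ell_l(i,\partial_{G_l}i)\}.$$

Clearly $\Phi(H^0)\le\Lambda|D^0|$, and (8) gives $\Phi(H^J)\ge-\Lambda\nu$. A move inside $U$ lowers $\Phi$ by at least half its size, and other moves leave it unchanged. Thus

$$|U|\le|D^0|+\sum_{V_j\subseteq U}|V_j|\le|D^0|+2\Lambda(|D^0|+\nu)\le\nu/\epsilon,$$

for a constant $\epsilon\le1/(2\Lambda+2)$ depending only on $b$ and $\Lambda$. This fixes $\epsilon$. The set $U$ is bad, so $|U|\le L$ on $\mathcal A$.

Now let $E$ be a component of $\mathcal D(G,H^J)$, with $f$ faulty sites. It has size at most $L$. By Lemma 3, replacing $H^J$ by the truth on $E$ is a move. The algorithm did not make it, so (8) gives $(|E|-f)-\Lambda f<|E|/2$. This is the assertion. ∎

Suppose $\mathcal A$ holds and all sites of $\{k\}\times W$ are wrong after stage $k$. By Lemmas 3 and 5, the union of the error components that meet them is bad. So (9) yields

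$$P\big(\mathcal A,\ \partial_{\hat G_k}i\ne\partial_{G_k}i\text{ for all }i\in W\big)\le e^{-ch|W|}. \tag{10}$$

### D.4 The First Graph and the Changepoints

*The first graph.* The columns of $\Theta^{(1)}$ have $\ell_1$ norm at most $a=(d+1)\kappa$. By Theorem 6 of Cai et al. (2011), CLIME with parameter $\lambda'\ge a\max_{ij}|\hat S_{ij}-\Sigma_{ij}|$ has entrywise error at most $4a\lambda'$. Take $\lambda'=\theta/(12a)$ and threshold at $\theta/2$. By (4), this gives $H_1=G_1$ with probability at least $1-(pT)^{-5}$.

*Fluctuations.* In the ideal run, $\hat G_k$ is independent of the four observations in each scanned $Q_t$. Given $\hat G_k$, the statistic $Q_t$ is an inner product of two independent vectors of dimension at most $bp$. Each has covariance at most $4\kappa^2I$, and a mean of squared norm at most $\kappa^2p$. Hence $\mathrm{Var}\,Q_t\le Cp$.

A Gaussian polynomial of degree four deviates by $x\ge2$ standard deviations with probability at most $e^{-c\sqrt x}$ (Janson, 1997, Theorem 6.7). So, with probability at least $1-(pT)^{-5}$, every scanned $Q_t$ is within $\zeta$ of its conditional mean.

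That mean is zero for $t<\tau_k$. At $t=\tau_k$ it equals

$$\sum_i\sum_{j\in\mathrm{Ball}_{\hat G_k}(i,r)}\Omega_{ij}^2,\qquad\Omega=\Sigma^{(k+1)}-\Sigma^{(k)}.$$

*Signal.* The matrix $\Delta=\Theta^{(k)}-\Theta^{(k+1)}=\Theta^{(k)}\Omega\Theta^{(k+1)}$ is supported on pairs within distance $r$ in $G_k$. It satisfies $\langle\Delta,\Omega\rangle\ge\kappa^{-2}\|\Omega\|_F^2$ and $\|\Delta\|_F\le\kappa^2\|\Omega\|_F$. Put $w_i=\sum_{j\in\mathrm{Ball}_{G_k}(i,r)}\Omega_{ij}^2\le\kappa^2$. Cauchy–Schwarz gives

$$w:=\sum_iw_i\ge\kappa^{-8}\eta_{\min}^2>4\zeta .$$

Row $i$ contributes $w_i$ to the mean unless its true ball contains a misjudged node. So the mean is at least $w-Z$, where $Z$ is the sum over misjudged nodes $j$ of $w_j'=\sum_{i\in\mathrm{Ball}_{G_k}(j,r)}w_i$. Here $w'_j\le b\kappa^2$ and $\sum_jw_j'\le bw$.

Put $s=1/(b\kappa^2)$. Expanding $e^{sZ}$ over subsets of nodes and using (10),

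$$\mathbb E[e^{sZ}\mathbf 1_{\mathcal A}]\le\prod_j\{1+e^{-ch}(e^{sw_j'}-1)\}\le\exp(2e^{-ch}sbw)\le e^{sw/4}.$$

Thus $P(\mathcal A,Z\ge w/2)\le e^{-sw/4}\le(pT)^{-6}$. When $Z<w/2$, the mean exceeds $2\zeta$ and the scan stops exactly at $\tau_k$.

Let $\mathcal E$ be the intersection of $\mathcal A$ with all the good events of this subsection. Its probability is at least $1-(pT)^{-2}$. On $\mathcal E$, the actual run coincides with the ideal one by induction on $k$, and (10) gives (3).

### D.5 Running Time

Shift the scores to be nonnegative. An extension adds at most $\Lambda p$ to the score, and a move subtracts at least $1/2$. There are at most $T/n$ extensions, and hence $O(pT/n)$ moves.

By the counts in D.2, at most $C^L$ moves pass through a given site. They can be listed and checked using only sites within distance $O(L)$ in $\mathbb G(H)$, in time $C^Ln$. Keep a queue of sites to examine, and add a site whenever a neighbourhood within that distance is created or changed.

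The total cost is at most $C^LpT\le C(pT)^{1+C/h}$. The extensions and scans cost $O(pT)$. ∎
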